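# Pairs Tolerate One Third: An Identifiability Perspective on Learning with Noisy Similarity Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Class2Simi replaces noisy class labels by similarity labels, which are wrong less often. How much noise can be removed after this replacement? We study this question for instance-dependent noise of rate at most $\rho$. We assume that every class occurs and that each instance's clean label is its unique most likely noisy label. The noisy class posterior then determines the clean classes for every $\rho<1$. Similarity labels of pairs determine them, for every number of classes, if and only if $\rho<1/3$. For triples the threshold is $1/2$. In general, the smallest batch size whose joint similarity labels always determine the clean classes lies between $\lfloor 2/(1-\rho)\rfloor$ and $\lfloor 2/(1-\rho)\rfloor+5$. The lower bound holds with unlimited data, balanced classes, a known class transition matrix, and an arbitrarily small similarity noise rate.

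## 1. Introduction

Wu et al. (2021) proposed to handle label noise by recording only whether two training points carry the same label. For balanced classes and class-dependent noise, they showed that this lowers the noise rate when there are at least eight classes. The loss of information they point to is the names of the classes, which they restore by pointwise pretraining. They also suggest that a lower noise rate makes instance-dependent noise easier to handle.

This raises a question about all methods built on the transformation: *up to what noise rate do similarity labels lose only the class names?*

For pairs, the answer is one third. At that rate, two balanced problems can have different clean classes and identical distributions of labeled pairs. No choice of pairwise loss or correction can distinguish them.

A mini-batch holds more information than a pairwise loss uses, because its similarity labels are dependent. We therefore consider the joint law of all similarity labels in a batch of size $b$. Under the noise assumptions above, our contributions are the following.

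- We construct problems with noise rate $(b-1)/(b+1)$ on which every learner using batches of size $b$ has worst-case error at least $1/4$. At higher noise rates, the worst-case error approaches $1$.
- We prove that batches of size $\lfloor 2/(1-\rho)\rfloor+5$ identify the clean classes within this noise model. The bound needs no anchor points, rank condition or quantitative margin, and it does not depend on the number of classes.
- We obtain the exact tolerance of pairs, $1/3$, and of triples, $1/2$.

Section 2 gives the model and earlier work. Section 3 states the results, Section 4 displays the smallest example, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Setup and Related Work

Each instance $x\in\mathcal X$ has a clean label $y(x)\in[c]$ and a noisy class posterior $q_j(x)=P(\bar Y=j\mid X=x)$. We call $q$ **$\rho$-admissible** if every class occurs as a clean label and, for all $x$,

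$$q_{y(x)}(x)\ge 1-\rho,\qquad q_{y(x)}(x)>q_j(x)\quad\text{for } j\ne y(x).$$

Thus $y(x)=\arg\max_j q_j(x)$. The **clean partition** groups instances by their clean label.

A **batch of size $b$** consists of independent instances $x_1,\dots,x_b$ and all similarity labels $\bar H_{ik}=\mathbf 1[\bar Y_i=\bar Y_k]$. The noisy labels are drawn independently and are not revealed. Two posteriors with the same $\mathcal X$ and $c$ are **$b$-equivalent** if they give the same law of $\bar H$ for every tuple of instances, repetitions included.

Let $b^*(\rho)$ be the least $b\ge2$ such that, for every $\mathcal X$ and $c$, any two $b$-equivalent $\rho$-admissible posteriors have the same clean partition.

A **$b$-learner** receives any number of independent batches of size $b$, or their exact law, and outputs a classifier. Its error is measured against $y$ after the best permutation of class names, so the names are supplied for free.

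**Learning from similarity labels.** Hsu et al. (2019) introduced the inner-product likelihood used by Class2Simi. Bao et al. (2022) showed that pairs recover the decision boundary for two classes. Zhang et al. (2020) observed that multi-class consistency holds at best up to permutation and may fail. The closest work is Nguyen et al. (2023), which identifies memberships from pairs under an anchor or sufficiently-scattered condition. Admissibility implies neither condition.

**Mixtures and tensors.** Batches reveal moment tensors, as grouped samples from a mixture do. Groups of size three identify linearly independent components (Allman et al., 2009), and our positive result for triples is a case of this fact. General mixtures of $c$ components need groups of size $2c-1$ (Vandermeulen and Scott, 2019). This falls to $(2c-1)/(k-1)$ when every $k$ components are independent (Vandermeulen and Saitenmacher, 2022). Our bound replaces these rank parameters by the noise rate.

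We use the splitting theorem of Lovitz and Petrov (2021) and a theorem of Bigatti et al. (1994). Studying two decompositions through the Hilbert function of their union is an established technique (e.g., Chiantini et al., 2017). Matching moments with Chebyshev nodes, or equivalently rotated regular polygons, is classical (see, e.g., Anari et al., 2018).

## 3. Similarity labels meet instance-dependent noise

### 3.1. What the transformation retains

**Lemma 1.** *Posteriors $q,q'$ are $b$-equivalent if and only if*

$$\sum_{j=1}^c\prod_{i=1}^k q_j(x_i)=\sum_{j=1}^c\prod_{i=1}^k q'_j(x_i)\qquad\text{for all }k\le b\text{ and }x_1,\dots,x_k. \tag{1}$$

*Proof.* Each side is the probability that $k$ noisy labels coincide, so equivalence implies (1). Conversely, fix a partition of the batch. The probability that the labels are constant on each block is a product of these quantities. Möbius inversion over partitions recovers the law of $\bar H$. ∎

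### 3.2. Noise that cannot be removed

**Theorem 1.** *Let $b\ge2$.*

*(a) Let $\rho=(b-1)/(b+1)$ and let $c$ be a multiple of $b+1$. There are two balanced, $\rho$-admissible, $b$-equivalent problems with $c$ classes such that every $b$-learner has expected error at least $1/4$ on one of them. They have the same class transition matrix, and their similarity noise rates are at most $2/c$.*

*(b) Let $\rho=1-\frac{2}{(b+1)W}$ for an integer $W\ge2$, and let $\varepsilon>0$. For a suitable $c$, there are $W$ balanced, $\rho$-admissible, $b$-equivalent problems such that every $b$-learner has expected accuracy at most*

$$\tfrac12(b+1)(1-\rho)+\varepsilon$$

*on one of them.*

Appendix A contains the constructions.

**Remark 1.** The Class2Simi loss is a sum over pairs. Whatever the mini-batch size, its population objective is therefore the same for the two problems in part (a) with $b=2$. Pointwise pretraining is outside the lower bound, because it sees class labels. On these problems it must supply information about the partition itself, in addition to the names.

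**Remark 2.** The noise in Theorem 1 is instance-dependent, so there is no conflict with the noise reduction theorem of Wu et al. The examples show that a small similarity noise rate does not imply learnability.

### 3.3. Noise that can be removed

**Theorem 2.** *Let $q,q'$ be $\rho$-admissible and $b$-equivalent, with $b\ge2$. If $\rho<1/3$, they have the same clean partition. They are equal up to a permutation of classes under any one of these conditions:*

1. *$b\ge3$ and $\rho<1/2$;*
2. *$b+1>3/(1-\rho)$;*
3. *$b-4>2/(1-\rho)$.*

Appendices B–D give the proof. Condition 3 is the main result, since its leading constant matches Theorem 1.

The proof views each class $j$ as a point $q_j(\cdot)\in\mathbb R^{\mathcal X}$. A dimension count gives condition 2. It also shows that a counterexample to condition 3 must place many of these points on a rational curve. The noise bound then forces large gaps between the points. However, all classes enter (1) with equal weight, which makes the points the zeros of a rational function with highly degenerate critical points. We show that such zeros cannot have gaps that large.

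### 3.4. The optimal batch size

**Theorem 3.** *For every $\rho\in[0,1)$,*

$$\left\lfloor\frac{2}{1-\rho}\right\rfloor\le b^*(\rho)\le\min\left\{\left\lfloor\frac{2}{1-\rho}\right\rfloor+5,\ \left\lfloor\frac{3}{1-\rho}\right\rfloor\right\}.$$

*The lower bound is exact for $\rho<1/2$. Pairs suffice if and only if $\rho<1/3$, and triples suffice if and only if $\rho<1/2$.*

*Proof.* Admissibility is preserved when $\rho$ increases. Hence Theorem 1(a) excludes every $b\ge2$ with $b+1\le2/(1-\rho)$. Theorem 2 gives the upper bounds. ∎

## 4. An Example with Six Instances

Take six equally likely instances and three classes. The table lists three times each noisy posterior.

| | $x_0$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|---|---|---|---|---|---|---|
| $3q$ | (2,1,0) | (1,2,0) | (0,2,1) | (0,1,2) | (1,0,2) | (2,0,1) |
| $3q'$ | (2,0,1) | (2,1,0) | (1,2,0) | (0,2,1) | (0,1,2) | (1,0,2) |

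Every label is correct with probability $2/3$. In both problems, instances at cyclic distance $0,1,2,3$ are labeled similar with probability $5/9,4/9,2/9,1/9$, respectively. Both class transition matrices are the matrix of symmetric noise at rate $1/3$. Yet the clean partitions are

$$\{x_5,x_0\},\{x_1,x_2\},\{x_3,x_4\}\qquad\text{and}\qquad\{x_0,x_1\},\{x_2,x_3\},\{x_4,x_5\}.$$

Triples distinguish the problems. The labels of $(x_0,x_0,x_1)$ all coincide with probability $6/27$ under $q$ and $8/27$ under $q'$.

## 5. Conclusion

For admissible noise, the worst-case tolerance of similarity labels is governed by how many instances are compared jointly. Pairs stop at one third, and noise rate $\rho$ requires batches of size $2/(1-\rho)+O(1)$.

Two questions remain. For $\rho\ge1/2$, we determine $b^*(\rho)$ only to within five. Also, our upper bounds establish identifiability within the admissible model and give no sample or running-time bounds.

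## Appendix A. Proof of Theorem 1

Put $m=b+1$. Both constructions use the following fact. The sum of a trigonometric polynomial of degree less than $m$ over $m$ equally spaced angles is unchanged when all the angles are rotated together.

**Part (a).** First let $c=m$ and $\alpha=\pi/(2m)$. The instance $k$ is uniform on $\mathbb Z_{2m}$. For $s\in\{0,1\}$ and $j\in\mathbb Z_m$, define

$$q^s_j(k)=\frac1m\left(1+\frac{\cos\big((2k+1-4j-2s)\alpha\big)}{\cos\alpha}\right).$$

The angle in the numerator is an odd multiple of $\alpha$, while $\pi$ is an even multiple. So the entries lie in $[0,2/m]$, and they sum to one. For each $k$, exactly one $j$ attains $2/m=1-\rho$. Class $j$ is $\{2j-1,2j\}$ when $s=0$ and $\{2j,2j+1\}$ when $s=1$.

A product of at most $b$ entries is a trigonometric polynomial of degree at most $b$ in $(4j+2s)\alpha$. Hence (1) holds. Averaging over the two instances of class $i$ gives, in both problems,

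$$P(\bar Y=j\mid Y=i)=\frac{1+\cos(2\pi(i-j)/m)}{m}.$$

For larger $c$, take equally weighted copies on disjoint instances and labels. Clean and noisy labels are both uniform. A pair's clean and noisy similarity labels therefore each equal $1$ with probability $1/c$, so they differ with probability at most $2/c$.

Fix a classifier and a naming permutation for each problem. Consider the two instances in a class of problem $0$. If both are classified correctly in problem $0$, they receive the same prediction. Then one of them is wrong in problem $1$. The two error rates thus sum to at least $1/2$. The learner's output has the same law in both problems, which proves (a).

**Part (b).** Take $n\ge W$ blocks of $m$ labels. An instance is a uniformly chosen tuple $(i_w,j_w)_{w=0}^{W-1}$, where the blocks $i_w$ are distinct and $j_w\in\mathbb Z_m$. In problem $s\in\{0,\dots,W-1\}$, give label $(i_w,j)$ the probability

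$$\frac1{mW}\left(1+\cos\left[\frac{2\pi}{m}\Big(j-j_w+\frac{s-w}{W}\Big)\right]\right).$$

Labels in the other blocks have probability zero. The unique maximum is $2/(mW)=1-\rho$, attained at $y_s=(i_s,j_s)$. This clean label is uniform. The rotation fact, applied within each block, gives (1).

Fix a classifier and naming permutations, and let $E_s$ be the event that it is correct in problem $s$. For $s\ne s'$, the event $E_s\cap E_{s'}$ forces $y_s$ to equal a fixed function of $y_{s'}$. Given $y_{s'}$, the label $y_s$ is uniform on $(n-1)m$ values. Bonferroni's inequality gives

$$\sum_sP(E_s)\le1+\frac{\binom W2}{(n-1)m}.$$

Divide by $W$ and take $n$ large. Since $1/W=(b+1)(1-\rho)/2$, this proves (b). ∎

## Appendix B. Proof of Theorem 2 for pairs and triples

**Pairs.** Let $\rho<1/3$, and let $t,t'>2/3$ be the probabilities of the correct labels at $x,x'$. If the clean labels agree, then $\langle q(x),q(x')\rangle\ge tt'>4/9$. Otherwise,

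$$\langle q(x),q(x')\rangle\le t(1-t')+t'(1-t)=\tfrac12-2(t-\tfrac12)(t'-\tfrac12)<\tfrac49.$$

Thresholding the similarity probability at $4/9$ therefore recovers the partition.

**Triples.** Let $\rho<1/2$ and choose one instance from each class. Their posteriors form a strictly diagonally dominant matrix, so they span $\mathbb R^c$. By (1) with $k=2$, we have $q'(x)=Uq(x)$ for an orthogonal matrix $U$. By (1) with $k=3$ and trilinearity,

$$\sum_j(Uv)_j^3=\sum_jv_j^3\qquad\text{for all }v\in\mathbb R^c.$$

Each column of $U$ is thus a unit vector whose cubes sum to one, so it is a coordinate vector. Hence $U$ is a permutation matrix. ∎

## Appendix C. Two lemmas on gaps

Let $S$ be a finite set in a real affine space. A **reweighting** of $S$ is a vector $\lambda\in\mathbb R_{\ge0}^S$ such that $\sum_{z}\lambda_zv(z)=\sum_zv(z)$ for every affine function $v$.

The first lemma shows that if no reweighting has a heavy point, then $S$ is small or has large gaps in every direction.

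**Lemma 2.** *Suppose $S$ has $n$ points and affine dimension $d$, and every entry of every reweighting is less than $\tau$.*

*(a) We have $n<(d+1)\tau$.*

*(b) Suppose $\beta:=n/\tau-d\ge0$. Let $v_1\le\dots\le v_n$ be the values of an affine function on $S$. Then the $d$ largest gaps $v_{i+1}-v_i$ sum to at least $\beta(v_n-v_1)$.*

*Proof.* The reweightings form a nonempty polytope, and each has total mass $n$. A vertex has affinely independent support, hence at most $d+1$ positive entries. This proves (a).

For (b), the bound $n\ge d\tau$ forces every vertex to have exactly $d+1$ positive entries. It therefore has $k=n-d-1$ zeros. If $k=0$, there are only $d$ gaps and the claim follows from $\beta<1$. Assume $k\ge1$. By continuity, we may also assume that the $v_i$ are distinct. Identify $S$ with $[n]$, and write $v(A)=\sum_{i\in A}v_i$ and $\Delta=v_n-v_1$.

Let $\mathcal A$ be the family of zero sets of vertices. For a vertex $\lambda$ with support $B$,

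$$\tau v(B)-v([n])=\sum_{i\in B}(\tau-\lambda_i)v_i.$$

The coefficients on the right are positive and sum to $(1-\beta)\tau$. Passing to complements gives

$$\max_{A\in\mathcal A}v(A)-\min_{A\in\mathcal A}v(A)\le(1-\beta)\Delta. \tag{2}$$

We now bound this range from below. Let $A'$ be a $(k-1)$-subset of a member of $\mathcal A$. The face on which $\lambda$ vanishes on $A'$ is a segment: it has $d+2$ free coordinates and $d+1$ independent constraints, and it contains a vertex with $d+1$ positive entries. So $A'$ lies in exactly two members of $\mathcal A$.

Work in the exterior algebra over $\mathbb F_2$ with generators $e_1,\dots,e_n$. Let $\partial$ be the derivation with $\partial e_i=1$. The previous paragraph says that

$$\xi=\sum_{A\in\mathcal A}e_A\ne0\qquad\text{satisfies}\qquad\partial\xi=0.$$

Put $\delta_i=e_i+e_{i+1}$, so that $\partial\delta_i=0$. Write $\xi=\xi_0+e_1\wedge\xi_1$, with $\xi_0,\xi_1$ in the algebra generated by the $\delta_i$. Then $\xi_1=\partial\xi=0$. Consequently $\xi=\sum_{J\in\mathcal J}\delta_J$ for a nonempty family $\mathcal J$ of $k$-subsets of $[n-1]$.

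Give $e_A$ the weight $v(A)$, and write $J+1=\{i+1:i\in J\}$. The unique heaviest term of $\delta_J$ is $e_{J+1}$, and its unique lightest term is $e_J$. If $J$ maximizes $v(J+1)$ over $\mathcal J$, then $e_{J+1}$ occurs in no other summand, so $J+1\in\mathcal A$. Likewise, a minimizer of $v(J)$ belongs to $\mathcal A$. For any $J\in\mathcal J$, the left side of (2) is therefore at least

$$v(J+1)-v(J)=\sum_{i\in J}(v_{i+1}-v_i).$$

So the $d$ gaps outside $J$ sum to at least $\beta\Delta$. ∎

The second lemma bounds gaps from above. Its proof uses the harmonic measure comparison behind Löwner's lemma. Write $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$.

**Lemma 3.** *Let $R$ be a nonconstant rational function that maps the unit circle into $\hat{\mathbb R}$. Suppose all its zeros are simple and lie on the circle. Suppose also that $R(0)\notin\hat{\mathbb R}$ and that $R-R(0)$ vanishes to order at least $m\ge1$ at $0$. Let $r$ be the number of critical points on the circle, counted with multiplicity. Then any $K$ disjoint open arcs containing no zero of $R$ have total length at most $(2\pi K+\pi r)/m$.*

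*Proof.* The set $\Gamma=R^{-1}(\hat{\mathbb R})$ is a finite graph with analytic edges, whose vertices we take to be its critical points and the zeros of $R$. It contains the circle. A critical point of multiplicity $k$ on the circle sends exactly $k$ half-edges into the disc, so there are $r$ such half-edges in total.

Let $\Omega$ be the component of the disc minus $\Gamma$ that contains $0$. The sign of $\operatorname{Im}R$ changes across each edge, so an edge borders $\Omega$ on at most one side. Set

$$g=\frac{R-R(0)}{R-\overline{R(0)}}.$$

Then $|g|<1$ on $\Omega$, $|g|=1$ on $\partial\Omega$, and $g$ vanishes to order at least $m$ at $0$. By the maximum principle, $-\log|g|$ is at least $m$ times the Green function of $\Omega$ with pole $0$. Let $\omega$ be harmonic measure on $\partial\Omega$ seen from $0$. Comparing normal derivatives gives

$$m\,d\omega\le\frac{d\arg g}{2\pi}.$$

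Traverse $\partial\Omega$ as a union of closed walks with $\Omega$ on the left. Along each walk, $\arg g$ increases by a positive multiple of $2\pi$, so the walk meets a zero of $R$. Cut the walks at these zeros. On each resulting piece, $\arg g$ increases by exactly $2\pi$. Each piece thus has harmonic measure at most $1/m$.

A piece that enters the open disc uses at least two of the $r$ half-edges, and different pieces use different ones. There are at most $r/2$ such pieces. Every other piece is an arc between consecutive zeros, and at most $K$ of these meet the given arcs.

Let $\ell$ be the total length of the given arcs. All remaining pieces lie on the circle outside them. By domain monotonicity, their total harmonic measure is at most $1-\ell/(2\pi)$. Hence

$$1\le\frac{r}{2m}+\frac Km+1-\frac{\ell}{2\pi}.\qquad∎$$

## Appendix D. Proof of Theorem 2 under conditions 2 and 3

Set $\tau=(b+1)/3$ under condition 2 and $\tau=(b-4)/2$ under condition 3. In both cases, $b\ge3$ and $\tau>1/(1-\rho)$.

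Let $F=\{q_j(\cdot)\}$ and $G=\{q'_j(\cdot)\}$, viewed in their common finite-dimensional span. By admissibility, each point of $F$ is the unique maximizer over $F$ of some evaluation $z\mapsto z(x)$. So $F$ consists of $c$ distinct points, no three of them collinear. The same holds for $G$. We assume $F\ne G$ and derive a contradiction.

Lemma 2 applies to every nonempty subset $S$ of $F$ or of $G$. Indeed, let $\lambda$ be a reweighting of $S$, let $z\in S$, and let $x$ be an instance of the class $z$. Then

$$(1-\rho)\lambda_z\le\sum_{z'\in S}\lambda_{z'}z'(x)=\sum_{z'\in S}z'(x)\le1,$$

so $\lambda_z<\tau$.

### D.1. A dimension count

Put $\sigma=1$ on $F\setminus G$ and $\sigma=-1$ on $G\setminus F$. By (1) and $|F|=|G|$, the signed sum over $F\triangle G$ annihilates all polynomials of degree at most $b$. Choose a minimal nonempty subset $Z\subseteq F\triangle G$ with this property. It contains the same number $N$ of points of each sign.

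Identify the affine hull of $Z$ with $\mathbb R^D$, and put $\hat z=(1,z)$. Using Lemma 2(a) for the inequality, we have

$$\sum_{z\in Z}\sigma(z)\hat z^{\otimes b}=0,\qquad N<(D+1)\tau. \tag{3}$$

A family of vectors *splits* if it can be divided into two nonempty parts whose spans meet only in zero.

**Fact A** (Lovitz and Petrov, 2021, Theorem 4). *If a finite family of at least two nonzero tensors $a_i\otimes a_i'$ does not split, then its span has dimension at least $\dim\operatorname{span}\{a_i\}+\dim\operatorname{span}\{a_i'\}-1$.*

For $1\le i\le b$, the family $\{\hat z^{\otimes i}\}_{z\in Z}$ does not split. Otherwise the $b$-th powers would split in the same way. Each part would then satisfy the relation in (3), contradicting minimality. Define

$$h_i=\dim\operatorname{span}\{\hat z^{\otimes i}\}-\dim\operatorname{span}\{\hat z^{\otimes(i-1)}\}.$$

Then $h_1=D$, and Fact A gives $h_i\ge D$ for $2\le i\le b$. The $2N$ tensors in (3) are dependent, so

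$$2N\ge2+\sum_{i=1}^bh_i\ge bD+2. \tag{4}$$

If $D=1$, then $N\le2$, which contradicts (4). Hence $D\ge2$.

Under condition 2, (3) and (4) give $bD+2<\frac23(b+1)(D+1)$. This is equivalent to $(b-2)(D-2)<0$, a contradiction. From now on assume condition 3, so that $2\tau=b-4$.

### D.2. Reduction to a rational curve

The $h_i$ are the first differences of the Hilbert function of $Z\subset\mathbb P^D(\mathbb C)$. We use two results about such sequences. For an exposition, see Migliore (2005, Theorems 2.6 and 2.11, Proposition 2.14 and Remark 4.4).

**Fact B** (Macaulay; Bigatti et al., 1994). *For a finite set in projective space, $h_i\le i$ implies $h_{i+1}\le h_i$. If $h_i=h_{i+1}=s$ with $1\le s\le i$, then the forms of degree at most $i$ vanishing on the set generate a saturated, $i$-regular ideal. This ideal defines a one-dimensional scheme of degree $s$.*

By (3) and (4), more than $4(D+1)$ of the numbers $h_1,\dots,h_b$ equal $D$. So $h_i=D$ for some $i$ with $D\le i<b$. Fact B and $h_{i+1}\ge D$ give $h_{i+1}=D$. Hence $Z$ lies on a one-dimensional scheme $V$ of degree $D$ with an $i$-regular ideal.

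Regularity gives $H^1(\mathcal I_V(b))=0$. Thus forms of degree $b$ can be prescribed independently on the connected components of $V$, and the relation in (3) holds on each component separately. By minimality, $Z$ lies in one component. As a set, this component is a connected union of irreducible curves of total degree at most $D$.

Order these curves so that each one after the first meets the union of its predecessors. The span of an irreducible curve has dimension at most its degree, with equality only for a rational normal curve. Adding a curve therefore raises the dimension of the total span by at most its degree. The final span has dimension $D$, so equality holds at every step.

The last curve $C$ is consequently a rational normal curve, say of degree $d$. If it has predecessors, its span meets their span in a single point $p$, which lies on $C$. Put $Z'=(Z\cap C)\setminus\{p\}$. This set is nonempty because $Z$ spans $\mathbb P^D$. By (3), the signed sum over $Z'$ lies in the $b$-th tensor powers of both spans. Therefore

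$$\sum_{z\in Z'}\sigma(z)\hat z^{\otimes b}=\kappa\,\hat p^{\otimes b} \tag{5}$$

for a scalar $\kappa$ and a vector $\hat p$ representing $p$. If $C$ has no predecessors, take $Z'=Z$ and $\kappa=0$. Whenever $\kappa=0$, omit all terms involving $p$ below.

By the Vandermonde determinant, any $db+1$ points of $C$ have independent $b$-th powers. So $|Z'|\ge db+1\ge d+3$. A rational normal curve is determined by any $d+3$ of its points, and the points of $Z'$ are real. Hence $C$ is invariant under conjugation. A parametrization sending $0,1,\infty$ to three real points equals its conjugate, so it is real. If $\kappa\ne0$, then (5) shows that $p$ is real too.

Choose the real parameter $u$ so that $u=\infty$ corresponds to an affine point outside $Z'\cup\{p\}$. The affine functions on $C$ are then exactly the functions $P(u)/L(u)$ with $\deg P\le d$, where $L$ is a fixed real polynomial of degree $d$. The parameters $u_z$ of the points of $Z'$ are real and are not roots of $L$. After rescaling $\kappa$, equation (5) becomes

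$$\sum_{z\in Z'}\sigma(z)\frac{P(u_z)}{L(u_z)^b}=\kappa P(u_p)\qquad\text{whenever }\deg P\le db. \tag{6}$$

### D.3. A rational function with degenerate critical points

Exchanging $F$ and $G$ if necessary, assume $k:=\sum_{z\in Z'}\sigma(z)\ge0$. Taking $P=L^b$ in (6) gives $k=\kappa L(u_p)^b$. Put $S=Z'\cap F$ and $n=|S|$, and define

$$R(u)=(u-u_p)^{-k}\prod_{z\in Z'}(u-u_z)^{\sigma(z)}.$$

This is a real rational function of degree $n$. Its zeros are simple and are exactly the parameters of $S$. By Riemann–Hurwitz, it has $2n-2$ critical points counted with multiplicity. Lemma 2(a) gives

$$2n<(d+1)(b-4). \tag{7}$$

Let $a$ be a root of $L$ of multiplicity $\mu$. Then $R(a)$ is finite and nonzero, because $a=u_p$ would force $k=0$. Suppose first that $a\ne u_p$. Substituting $P=L^b/(u-a)^j$ in (6) gives

$$\sum_{z\in Z'}\frac{\sigma(z)}{(u_z-a)^j}-\frac{k}{(u_p-a)^j}=0\qquad(1\le j\le\mu b).$$

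Up to sign, these are the first $\mu b$ Taylor coefficients of $R'/R$ at $a$. So $a$ is a critical point of multiplicity at least $\mu b$. If $a=u_p$, then $k=0$ and $P(u_p)=0$ for $j<\mu b$, so the multiplicity is at least $\mu b-1$.

**Case 1: $R(a)$ is real for some root $a$ of $L$.** For a regular value $t\in\hat{\mathbb R}$, let $\nu(t)$ count the solutions of $R(u)=t$ outside $\hat{\mathbb R}$. We have $\nu(0)=0$. For $t$ near $R(a)$, at least $b$ solutions lie near $a$, and at most two of them are real. So $\nu(t)\ge b-2$ there.

As $t$ goes once around $\hat{\mathbb R}$, the total variation of $\nu$ is thus at least $2(b-2)$. Only critical points on $\hat{\mathbb R}$ can change $\nu$, and each changes it by at most two. There are therefore at least $b-2$ distinct such points, of which at most $d$ are roots of $L$. Counting critical points gives

$$2n-2\ge(db-1)+(b-2-d).$$

This says $2n\ge(d+1)(b-1)$, contradicting (7).

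**Case 2: $R(a)$ is non-real for every root $a$ of $L$.** Then $L$ has no real root. In particular, $d\ge2$ and no root equals $u_p$. Let $r$ count the critical points on $\hat{\mathbb R}$ with multiplicity. We have $2n-2\ge db+r$. Hence $n\ge d+1$, so $S$ has affine dimension $d$. Together with (7), the same inequality gives

$$1>\beta:=\frac n\tau-d\ge\frac{4d+2+r}{b-4}. \tag{8}$$

Fix a root $a$ of $L$ and put $w=(u-a)/(u-\bar a)$. This change of variable sends $\hat{\mathbb R}$ to the unit circle and $a$ to $0$. For real $u$, the function $v=\operatorname{Re}w$ is a quadratic polynomial divided by $(u-a)(u-\bar a)$. This denominator divides $L$, so $v$ is an affine function on $S$. Its values lie in $[-1,1]$.

Let $\Delta=\max_Sv-\min_Sv$. Take the $d$ largest gaps of $v(S)$ together with the two intervals of $[-1,1]$ outside its range. By Lemma 2(b), their total length is at least

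$$\beta\Delta+(2-\Delta)\ge2\beta.$$

Their preimages under $w\mapsto\operatorname{Re}w$ form at most $2d+2$ disjoint open arcs containing no zero of $R$. This projection is $1$-Lipschitz on each semicircle, so the arcs have total length at least $4\beta$. Applying (8) and Lemma 3 with $m=b+1$ gives

$$\frac{16d+8+4r}{b-4}\le4\beta\le\frac{4\pi(d+1)+\pi r}{b+1}.$$

This is impossible, because $16d+8>4\pi(d+1)$ for $d\ge2$, and $4r\ge\pi r$.

Both cases are contradictory. Hence $F=G$, so $q$ and $q'$ agree up to a permutation of classes. ∎
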